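# Relaying Instead of Aggregating: Linear Speed-Up for Decentralized Policy Gradient under Changing Byzantine Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated reinforcement learning, $K$ agents look for an $\epsilon$-stationary policy while an $\alpha$-fraction of them, changing over time, sends arbitrary messages. For constant $\alpha<1/4$, the guarantee of Jordan, Grötschla, Fan and Wattenhofer is $O(\epsilon^{-4})$ trajectories per agent, however large $K$ is. We show that $O(K^{-1}\epsilon^{-3})+\tilde O(\epsilon^{-2})$ trajectories per agent suffice for every $\alpha<1/3$, with no assumption on importance weights. The leading term is the fault-free rate. The second is necessary for constant $\alpha$, up to logarithms.

Our first algorithm lets agents sample in turns. We then show that a speed-up growing with $K$ is also possible when they sample simultaneously. Under the importance-weight assumption of Jordan et al., the parallel sampling time drops to $\tilde O(K^{-1/3}\epsilon^{-3}+\epsilon^{-8/3})$. If the weights have uniformly bounded variance, it drops to $\tilde O(K^{-1}\epsilon^{-3}+\epsilon^{-2})$, even when the adversary picks new victims in every round after inspecting all trajectories. These two parallel algorithms use messages whose size is exponential in $K$.

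## 1 Introduction

Agents that learn the same task in separate environments would like to divide the cost of collecting experience. With reliable participants, variance-reduced policy gradient (PG) achieves this: each of $K$ agents needs $O(K^{-1}\epsilon^{-3})$ trajectories to reach gradient norm $\epsilon$ [2].

Jordan et al. [1] study the problem without a trusted server, when a changing fraction $\alpha<1/4$ of the agents is Byzantine. Their main result (Theorem 2 and Corollary 2 of [1]) bounds the expected number of trajectories per agent of their algorithm DecByzPG by

$$
O\left(\frac{\alpha^{3/2}}{\epsilon^4}+\frac{\alpha^{1/2}}{K\epsilon^4}+\frac{\alpha^{1/2}}{K^{1/2}\epsilon^3}+\frac1{K\epsilon^3}\right). \tag{1}
$$

For constant $\alpha$, this bound does not improve with $K$. Other guarantees based on robust aggregation share this feature, since their leading terms carry a factor $\alpha+1/K$ or $\alpha^2+1/K$ (see Section 2). The adversary can bias every aggregate, and when identities change, past behavior does not reveal whom to exclude.

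We avoid robust aggregation of ascent directions altogether. Agents pass the state of a single optimization run to one another, and the federation checks the outcome on fresh trajectories. Checking a long stretch of progress is much cheaper than producing it.

**Our contributions** are as follows.

- We remove all three $\alpha$-dependent terms from (1), up to logarithmic factors. We also raise the tolerated fraction from $1/4$ to $1/3$, drop the importance-weight assumption, and need only $\tilde O(\min\{K,1/\epsilon\})$ communication rounds (Theorem 1).
- We obtain linear speed-up in parallel sampling time against a stronger, fully adaptive adversary, provided that one behavior policy covers the policy class (Theorem 2).
- Under the assumptions of [1], where the variance of the weights may grow quadratically with distance, we obtain a parallel speed-up of order $K^{1/3}$ at constant $\alpha$ (Theorem 3).

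The table compares the results for constant $\alpha$, omitting logarithms. Its terms are defined in Section 3.

| | Byzantine sets | Condition on weights | Trajectories per agent | Agents sample |
|---|---|---|---|---|
| DecByzPG [1] | predictable | quadratic growth | $\epsilon^{-4}$ | in parallel |
| Theorem 1 | predictable | none | $K^{-1}\epsilon^{-3}+\epsilon^{-2}$ | in turns |
| Theorem 2 | adaptive | coverage | $K^{-1}\epsilon^{-3}+\epsilon^{-2}$ | in parallel |
| Theorem 3 | oblivious | quadratic growth | $K^{-1/3}\epsilon^{-3}+\epsilon^{-8/3}$ | in parallel |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats sampling in turns, and Section 5 treats parallel sampling. Deferred proofs are in the appendix.

## 2 Background & Related Work

**Policy gradient.** We consider an episodic Markov decision process with horizon $H$, rewards in $[0,R]$ and discount factor $\gamma$. The discounted return $\mathcal R(\tau)$ of a trajectory lies in $[0,\bar R]$, where $\bar R=R/(1-\gamma)$. The objective is $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}\mathcal R(\tau)$ for $\theta\in\mathbb R^d$. A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

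**Variance reduction.** Recursive estimators such as SPIDER [3] find such points with $O(\epsilon^{-3})$ samples. This is optimal for mean-squared smooth stochastic gradient oracles [4]. In PG, variance reduction is usually analyzed under a bound on the variance of importance weights [5, 6]. That bound can be avoided by keeping steps short [7] or by defensive sampling [8]. Our local optimizer is normalized SPIDER with short steps, and we claim no novelty for it.

**Fault-tolerance.** We distinguish two settings.

(a) *With a server.* Fan et al. [9] gave guarantees for Byzantine-tolerant federated PG. The centralized bound stated in [1] is $O(\alpha^{1/2}K^{-1/2}\epsilon^{-3}+K^{-1}\epsilon^{-3})$. Ganesh et al. [10] prove global convergence under Fisher non-degeneracy, with a factor $\alpha^2+1/K$ and a fixed Byzantine set. The same factor appears for non-convex SGD [11]. Dorfman et al. [12] allow changing identities, again with $\alpha$ in the leading term. Shi et al. [13] prove that such a term is necessary for a class of methods built on robust aggregators. Our algorithms lie outside that class.

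(b) *Without a server.* Besides [1], MoNNA [14] attains $O((\alpha+1/K)\epsilon^{-4})$ in non-convex optimization. Gorbunov et al. [15] recover the fault-free leading term of SGD. They recompute gradients on public data and ban offenders, and neither option is available here.

**Techniques we build on.** Basil [16] passes a model around a ring and selects by performance, and is the closest precedent for our first algorithm. Validation by loss and by random committees appears in [17] and [18]. Producing a list and then verifying it is the theme of [19]. Forwarding along all routes goes back to [20], and our vote is a median-of-means test [21]. To our knowledge, these tools have not previously yielded a speed-up growing with $K$ for decentralized PG under a constant, changing fraction of faults.

## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

Agents start from a common $\theta_0$ and proceed in synchronous rounds. In a round they may first call **Common-Sample**, the shared coin of [1], which we take to be unpredictable. They then sample trajectories and compute locally. Finally they exchange messages, all-to-all. Raw trajectories are never sent.

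**Assumption 1 (Byzantine agents).** A number $\alpha<1/3$ is known. In round $t$, the outgoing messages of a set $\mathcal B_t$ of at most $f=\lfloor\alpha K\rfloor$ agents are replaced arbitrarily, possibly differently for each recipient.

The adversary choosing these messages sees everything that has happened, including all stored trajectories and the honest messages of the current round. It does not see future randomness. As in [1], it cannot alter local state. Malformed messages are replaced by a default.

The sets $\mathcal B_t$ may change in every round. We call their schedule

- *oblivious* if it is an arbitrary sequence fixed in advance and unknown to the agents;
- *predictable* if $\mathcal B_t$ may depend on everything up to the end of round $t-1$;
- *adaptive* if $\mathcal B_t$ may also depend on the coins and trajectories of round $t$.

Assumption 1 of [1] treats the sets as given. The proof in [1] bounds the variance of the honest average as that of independent unbiased estimates. This needs the set to be chosen independently of the current samples, so we credit that result with covering predictable schedules.

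### 3.2 Reinforcement Learning Assumptions

All agents have copies of the same environment. The next condition combines Assumptions 2 and 3 of [1] and is in force throughout.

**Assumption 2 (Log-policy derivatives).** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

For a trajectory drawn from a behavior policy $\pi_b$, define

$$
\omega_\theta(\tau)=\prod_{h=0}^{H-1}\frac{\pi_\theta(a_h\mid s_h)}{\pi_b(a_h\mid s_h)},\qquad \phi_\tau(\theta)=\mathcal R(\tau)\,\omega_\theta(\tau).
$$

Each result of Section 5 uses one of the following two conditions.

**Assumption 3 (Coverage).** There is a known policy $\pi_b$, dominating every $\pi_\theta$, such that $\mathbb E_{\pi_b}\omega_\theta^2\le V$ for all $\theta$.

**Assumption 4 (Quadratic growth).** If $\pi_b=\pi_{\theta'}$, then $\operatorname{Var}[\omega_\theta]\le W\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

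Assumption 4 is Assumption 5 of [1]. It does not imply Assumption 3. The latter follows from a uniform variance bound of the kind used in [5, 6], imposed on all pairs of parameters. It also holds for every policy class on a finite action set, with uniform $\pi_b$ and the large constant $V=|\mathcal A|^H$.

Put $C_g=\bar RHG$ and $L=e\bar R(H^2G^2+HM)$. Since $\|\nabla J\|\le C_g$, we assume $\epsilon\le\min\{1,C_g\}$. Constants in $O(\cdot)$ may depend on $G,M,H,R,\gamma$, and in Theorem 3 on $W$. They never depend on $K$, $\alpha$, $d$ or $V$. We write

$$
\Lambda=\left\lceil C_1\log\frac{2K}{\epsilon\delta}\right\rceil
$$

for a sufficiently large constant $C_1$, and $\tilde O$ hides powers of $\Lambda$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$, all $K$ agents output $\epsilon$-stationary points. Let $n_{t,j}$ be the number of trajectories that agent $j$ draws in round $t$. The *budget* is the worst-case value of $\max_j\sum_tn_{t,j}$. The *sampling time* is the worst-case value of $\sum_t\max_jn_{t,j}$.

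The expected count in (1) is at most the budget, which is at most the sampling time.

## 4 Byzantine-Tolerant Federated PG by Taking Turns

### 4.1 Method

All our algorithms are assembled from *legs*, which are stretches of normalized ascent. A leg either samples from its current iterate, in which case we set $V=1$, or reads trajectories drawn from a fixed behavior policy. Its parameters are

$$
\eta=\frac{\epsilon}{16L},\qquad Q=\lceil1/\epsilon\rceil,\qquad B=\left\lceil2^{16}(C_g^2+1)VQ\right\rceil .
$$

> **Subroutine Leg$(\theta,r)$.** Set $x_0=\theta$ and $T=rQ$. Draw $I$ uniformly from $\{0,\dots,T-1\}$. For $t=0,\dots,T-1$:
>
> 1. If $Q$ divides $t$, let $v_t$ be the mean of $\nabla\phi_\tau(x_t)$ over $QB$ new trajectories.
> 2. Otherwise, let $v_t$ be $v_{t-1}$ plus the mean of $\nabla\phi_\tau(x_t)-\nabla\phi_\tau(x_{t-1})$ over $B$ new trajectories.
> 3. Set $x_{t+1}=x_t+\eta v_t/\|v_t\|$, with $0/0=0$.
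>
> Return the *endpoint* $\theta^+=x_T$ and the *witness* $\hat\theta=x_I$.

A leg uses at most $2rQB=O(rV\epsilon^{-2})$ trajectories and stays within distance $r/(8L)$ of its start. Let

$$
\Delta_r=\frac{rQ\eta\epsilon}{16}\ge\frac{r\epsilon}{256L}.
$$

We call a leg *successful* if $J(\theta^+)\ge J(\theta)+\Delta_r$ or $\|\nabla J(\hat\theta)\|\le\epsilon/2$.

**Lemma 1.** Fix $\theta$. Suppose that the leg samples on-policy, or that it reads i.i.d. trajectories from a policy with $\mathbb E\,\omega_x^2\le V$ whenever $\|x-\theta\|\le r/(8L)$. Then it is successful with probability at least $1/2$.

We also need all agents to see the same messages. A standard construction provides this.

**Lemma 2 (Broadcast).** Under a predictable schedule, any round can be followed by $3\Lambda$ further rounds with the following effect. With probability at least $1-3^{-\Lambda}$, all agents hold the same message for each sender. For each sender that was honest in the original round, this is its true message.

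Both lemmas are proved in Appendix A. In our first algorithm, a random agent runs a leg and a random jury checks the result.

> **Algorithm 1: TurnPG.** Let $r=\lceil1/(K\Lambda\epsilon)\rceil$, $S=\lceil12\bar R/\Delta_r\rceil+6\Lambda$ and $\theta=\theta_0$. Repeat for at most $S$ stages:
>
> 1. Common-Sample selects a uniformly random *runner*. It executes Leg$(\theta,r)$ on-policy and broadcasts $(\theta^+,\hat\theta)$.
> 2. Common-Sample fills $\Lambda$ jury seats independently and uniformly. For each seat, its holder estimates $\nabla J(\hat\theta)$ and $J(\theta^+)-J(\theta)$ from $\lceil C_2\epsilon^{-2}\rceil$ fresh trajectories at each of the three points.
> 3. In the same round, each seat broadcasts two bits: whether the gradient estimate has norm at most $3\epsilon/4$, and whether the estimated gain is at least $3\Delta_r/4$.
> 4. If a majority approves the gradient, output $\hat\theta$. Otherwise, if a majority approves the gain, set $\theta\leftarrow\theta^+$.
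>
> Stop and output $\theta$ if the stages run out, or if an agent is selected for more than $C_3\Lambda$ legs or $C_3\Lambda^2$ seats.

Here $C_2$ and $C_3$ are sufficiently large constants.

### 4.2 Convergence Analysis and Sample Complexity

The proofs for this section are in Appendix B.

**Theorem 1.** Let Assumptions 1 and 2 hold with a predictable schedule. Then TurnPG is $(\epsilon,\delta)$-correct and has budget

$$
O\left(\frac1{K\epsilon^3}+\frac{\Lambda^2}{\epsilon^2}\right).
$$

It uses $\tilde O(\min\{K,1/\epsilon\})$ rounds, with messages of $O(d+\Lambda)$ numbers.

**Corollary 1.** In this setting, TurnPG can ensure $\mathbb E\|\nabla J(\theta^{(j)}_{\rm out})\|^2\le\epsilon^2$ for every agent $j$ with an expected number of trajectories per agent of

$$
\tilde O\left(\frac1{K\epsilon^3}\right).
$$

This guarantee implies the solution concept of [1]. Only the last term of (1) remains, and that term is the rate known without faults. For constant $\alpha$, the corollary also improves by a factor $\sqrt K$, up to logarithms, on the bound that [1] states with a trusted server.

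The additive term in Theorem 1 cannot be removed from a worst-case budget. This follows by adapting the two-point argument of [22, 23].

**Proposition 1.** For $\epsilon\le1/64$, there are instances satisfying Assumptions 2–4 with absolute constants on which every $(\epsilon,1/3)$-correct algorithm has budget $\Omega(\alpha^2/\epsilon^2)$. This holds even if the Byzantine set never changes.

TurnPG has two limitations. Its sampling time is $\tilde O(\epsilon^{-3})$, which beats $\epsilon^{-4}$ but does not decrease with $K$. Moreover, an adaptive adversary could silence every runner. The next section addresses both.

## 5 Byzantine-Tolerant Federated PG with Parallel Sampling

### 5.1 Method

Importance weights let us separate sampling from optimization. Agents can collect data simultaneously, store it, and take turns only in computing.

Storing data creates a new danger. The adversary can read the stored trajectories and propose a point at which they are misleading, and a test of the return need not detect this. We therefore follow many *routes* through the federation, so that one of them receives no Byzantine input at all.

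The routes produce exponentially many candidates. All of them can be tested on a single fresh batch, whose size depends only on the logarithm of their number.

**The vote.** Each agent holds a list of points, and the lists may differ. For each point $x$ we are given a scalar or vector statistic $X_x(\tau)$. Under a common behavior policy, it has mean $m(x)$ and satisfies $\mathbb E\|X_x-m(x)\|^2\le\sigma^2$. We want to test whether $m(x)$ lies in a set $A$. Let $N$ be a deterministic bound on the size of the union of the lists.

> **Subroutine Vote$(X,A,\lambda)$.**
>
> 1. Form $3f+1$ disjoint groups of $\lfloor K/(3f+1)\rfloor$ agents. Each group owns $\ell=\lceil(\Lambda+\log N)/(3f+1)\rceil$ *cells*.
> 2. For each cell, the members of its group draw equally many fresh trajectories, just enough to total at least $(2e)^6\sigma^2/\lambda^2$.
> 3. Each agent sends every point $x$ of its list, with its mean of $X_x$ in each of its cells.
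> 4. A cell *supports* $x$ if all its members report on $x$ and the average of their reports is within $\lambda$ of $A$. An agent *accepts* $x$ if more than half of all cells support it.

A *gradient vote* uses $X_x=\nabla\phi_\tau(x)$, $A=\{v:\|v\|\le\epsilon/2\}$ and $\lambda=\epsilon/4$.

**Under coverage.** One behavior policy serves for the entire run. A *tape* consists of all the randomness needed for one leg: trajectories from $\pi_b$ and the index $I$. A route is a sequence of pairs (agent, tape number) in which no agent repeats.

> **Algorithm 2: RelayPG.** Let $k=\lceil K/3\rceil$, and let $r$ be the least integer with $k\Delta_r>\bar R$.
>
> 1. Every agent $j$ draws $\Lambda$ independent tapes and sets $\theta_j[\emptyset]=\theta_0$.
> 2. In round $i=1,\dots,k$, agent $j$ considers every route $w$ of length $i-1$ that avoids $j$. With each of its tapes $l$, it runs Leg$(\theta_j[w],r)$. It sends the result to everyone under the label $w'=(w,(j,l))$.
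> 3. Each recipient $j'$ stores the endpoint as $\theta_{j'}[w']$ and adds the witness to its list.
> 4. After round $k$, hold a gradient vote. Each agent outputs a point it accepts, or $\theta_0$ if there is none.

RelayPG needs neither a shared coin nor an agreement protocol.

**Under quadratic growth.** Stored data now loses value with distance, so the behavior policy must occasionally move to a new *anchor*. A leg of length $\Theta(r)$ inflates variances by $O(r^2)$, but its gain only has to be measured to accuracy $\Theta(r\epsilon)$. These effects cancel, so the cost of choosing the next anchor does not grow with $r$.

One leg is now shared among many agents. This is possible because a leg reads each trajectory once, and its state consists of $O(1)$ vectors and counters.

> **Algorithm 3: AnchorPG.** Let $r=\lceil\min\{f+1,1/\epsilon\}^{1/3}\rceil$, $k=\lceil K/2\rceil$ and $\theta=\theta_0$. Legs use $V=1+W(r/(8L))^2$. Run $P=1+\lfloor2\bar R/\Delta_r\rfloor$ phases, each with behavior policy $\pi_\theta$:
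>
> 1. Perform $\Lambda$ *trials*, each as follows.
>    - Every agent draws $\lceil2rQB/k\rceil$ fresh trajectories.
>    - Common-Sample draws $I$ and $\lceil e^{4f}\rceil$ independent routes, each a uniformly random sequence of $k$ distinct agents.
>    - Along every route, execute Leg$(\theta,r)$ in $k$ rounds. In round $i$, the $i$-th agent feeds in its trajectories and forwards the state. The last agent sends the result to everyone.
> 2. Each agent lists the endpoints and the witnesses of this phase that lie within $r/(8L)$ of $\theta$.
> 3. Vote on the endpoints with $X_x=\mathcal R(\tau)(\omega_x(\tau)-1)$, $A=[\Delta_r,\infty)$ and $\lambda=\Delta_r/4$. Broadcast the reports using Lemma 2.
> 4. If an endpoint is accepted, move $\theta$ to the lexicographically first such point. Otherwise keep $\theta$ and the witness list, and stay idle in all remaining phases.
>
> Finally, hold a gradient vote on the witnesses. Each agent outputs a point it accepts, or $\theta_0$ if there is none.

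### 5.2 Convergence Analysis and Sample Complexity

**Theorem 2.** Let Assumptions 1, 2 and 3 hold with an adaptive schedule. Then RelayPG is $(\epsilon,\delta)$-correct, uses $\lceil K/3\rceil+1$ rounds, and has sampling time

$$
O\left(\Lambda V\left(\frac1{K\epsilon^3}+\frac1{\epsilon^2}\right)\right).
$$

**Theorem 3.** Let Assumptions 1, 2 and 4 hold with an oblivious schedule. Then AnchorPG is $(\epsilon,\delta)$-correct, uses $\tilde O(K/\epsilon)$ rounds, and has sampling time

$$
O\left(\Lambda\left(\frac{\alpha^{2/3}}{K^{1/3}\epsilon^3}+\frac1{K\epsilon^3}+\frac{\alpha}{\epsilon^{8/3}}+\frac1\epsilon\right)\right).
$$

The same holds for any predictable schedule that determines the sets of each trial before that trial starts.

The last case matches the convention of [1], where one Byzantine set governs a sampling step together with the communication rounds that follow it.

**Corollary 2.** Both algorithms can ensure $\mathbb E\|\nabla J(\theta^{(j)}_{\rm out})\|^2\le\epsilon^2$ for every agent within these bounds, with $\Lambda=O(\log(2K/\epsilon))$.

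For constant $V$ and $K\le1/\epsilon$, Theorem 2 gives the full $K$-fold speed-up, up to logarithms. For larger $K$ and constant $\alpha$, it is optimal up to logarithms by Proposition 1.

To compare Theorem 3 with (1), suppose $\alpha\ge\max\{1/K,\epsilon^2\}$. Then each of its four terms is at most $\alpha\epsilon^{-3}\le\alpha^{3/2}\epsilon^{-4}$. Up to logarithms, the bound also falls below $\alpha^2\epsilon^{-3}$ once $\alpha\gg K^{-1/4}+\epsilon^{1/3}$. It therefore improves even on a combination of variance reduction with the factor $\alpha^2+1/K$ of [10, 11].

**Remark.** Theorems 2 and 3 spend bandwidth and computation to save trajectories. A message of RelayPG contains up to $(K\Lambda)^{O(K)}$ vectors, and one of AnchorPG contains $e^{O(f)}\operatorname{poly}(K,\Lambda)$ vectors. For fixed $K$, both sizes are polylogarithmic in $1/\epsilon$. For large $K$, only TurnPG is efficient.

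We prove the two central lemmas here and complete the proofs in Appendix C. The first shows that an adaptive adversary cannot block all useful routes.

**Lemma 3.** In RelayPG, with probability at least $1-\delta/2$, some point $x$ with $\|\nabla J(x)\|\le\epsilon/2$ belongs to every agent's list.

*Proof.* Let $\theta^*[w]$ be the endpoint obtained by running the tapes of $w$ in order from $\theta_0$, with no interference. It is a function of those tapes alone.

Call an agent $j$ outside $w$ *stuck at $w$* if none of its tapes gives a successful leg from $\theta^*[w]$. Condition on the tapes of $w$. By Lemma 1, the agents outside $w$ are stuck independently, each with probability at most $2^{-\Lambda}$. Hence at least $K/3$ of them are stuck with probability at most $2^K2^{-\Lambda K/3}$.

There are at most $K(K\Lambda)^{K/3}$ routes of length less than $k$. So, except with probability

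$$
K\left(8K\Lambda\,2^{-\Lambda}\right)^{K/3}\le\delta/2,
$$

fewer than $K/3$ agents are stuck at each such route. This event is defined by the tapes only, and we fix an arbitrary execution in which it holds.

We construct routes $w_0,\dots,w_k$ such that $\theta_j[w_i]=\theta^*[w_i]$ for all agents $j$. Start with $w_0=\emptyset$. Given $w_{i-1}$, exclude the agents on it, those stuck at it, and those in $\mathcal B_i$. Each of these three sets has fewer than $K/3$ members, so some agent $j$ remains.

Agent $j$ holds $\theta^*[w_{i-1}]$ and has a tape $l$ that gives a successful leg from there. Its messages in round $i$ arrive unchanged. Thus $w_i=(w_{i-1},(j,l))$ has the required property, and the witness of this leg enters every list.

All $k$ legs of $w_k$ are successful. They cannot all gain $\Delta_r$, because $k\Delta_r>\bar R$ and $0\le J\le\bar R$. One of their witnesses therefore has gradient norm at most $\epsilon/2$. ∎

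**Lemma 4.** With probability at least $1-e^{-\Lambda}$, the following hold in Vote, simultaneously for all ways of replacing the reports of at most $f$ agents.

1. Every point that lies in all lists and has $m(x)\in A$ is accepted.
2. Every accepted point lies in some list and has $\operatorname{dist}(m(x),A)\le2\lambda$.

Each agent draws

$$
O\left(\ell\left(1+\frac{f+1}{K}\cdot\frac{\sigma^2}{\lambda^2}\right)\right)
$$

trajectories.

*Proof.* Condition on the lists, which are fixed before the trajectories are drawn. Let $c=(3f+1)\ell$ be the number of cells. For $x$ in the union of the lists, call a cell *inaccurate* if the mean of $X_x$ over its trajectories is farther than $\lambda$ from $m(x)$. This mean is defined whether or not it is reported.

By Chebyshev's inequality, each cell is inaccurate with probability at most $(2e)^{-6}$, independently of the others. The probability that at least $c/6$ cells are inaccurate is thus at most

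$$
2^c(2e)^{-c}=e^{-c}\le e^{-\Lambda}/N.
$$

Take a union bound over $x$. Fewer than $c/3$ cells belong to groups with a Byzantine member. Hence, for each $x$, more than half of all cells are both accurate and untouched.

These cells support $x$ if it lies in all lists and $m(x)\in A$. They do not support it if $\operatorname{dist}(m(x),A)>2\lambda$. A point outside all lists is supported by no untouched cell. Finally, each group has at least $K/(6f+2)$ members, which gives the trajectory count. ∎

In particular, testing $e^{O(f)}$ candidates costs only a constant factor more than testing one with this procedure.

## 6 Conclusion

A constant, changing fraction of Byzantine agents need not cancel the benefit of a large federation. In the setting of [1], the fault-free sample complexity per agent is attainable up to logarithms, under fewer assumptions. Importance weights further allow a speed-up in parallel sampling time.

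Several questions remain open here. We do not know whether the exponent $1/3$ in Theorem 3 is optimal, or whether the parallel algorithms can use messages of polynomial size. We do not treat adaptive schedules under Assumption 4 alone. The term $K^{-1}\epsilon^{-3}$ matches the fault-free rate, but we prove a lower bound only for the additive term. Our results are theoretical, and we report no experiments.

# Appendix

## A Details on Gradient Estimation and Broadcast

### A.1 Legs

We have $\mathbb E\phi_\tau(x)=J(x)$ and $\mathbb E\nabla\phi_\tau(x)=\nabla J(x)$. Writing $u_x=\sum_h\log\pi_x(a_h\mid s_h)$,

$$
\nabla\phi_\tau(x)=\mathcal R(\tau)\,\omega_x\nabla u_x,\qquad
\nabla^2\phi_\tau(x)=\mathcal R(\tau)\,\omega_x\left(\nabla u_x\nabla u_x^\top+\nabla^2u_x\right).
$$

By Assumption 2, $\|\nabla u_x\|\le HG$ and $\|\nabla^2u_x\|\le HM$. In particular, $\omega_y\le e\,\omega_x$ whenever $\|y-x\|\le1/(HG)$. For such $y$,

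$$
\|\nabla\phi_\tau(x)\|\le C_g\,\omega_x,\qquad
\|\nabla\phi_\tau(x)-\nabla\phi_\tau(y)\|\le L\,\omega_x\|x-y\|. \tag{2}
$$

Taking expectations and subdividing segments shows that $J$ is $L$-smooth. Since $\epsilon\le C_g$, the step size satisfies $\eta\le1/(HG)$.

*Proof of Lemma 1.* Let $e_t=v_t-\nabla J(x_t)$. Between consecutive multiples of $Q$, this is a martingale, because every step reads new trajectories. By (2),

$$
\mathbb E\|e_t\|^2\le\frac{VC_g^2}{QB}+Q\,\frac{VL^2\eta^2}{B}\le2^{-16}\epsilon^2 .
$$

By Markov's inequality, $\bar e=\frac1T\sum_{t<T}\|e_t\|$ exceeds $\epsilon/64$ with probability at most $1/4$.

We have $\langle\nabla J(x_t),v_t/\|v_t\|\rangle\ge\|\nabla J(x_t)\|-2\|e_t\|$, also when $v_t=0$. Smoothness then gives

$$
J(x_T)-J(x_0)\ge\eta T\left(\frac1T\sum_{t<T}\|\nabla J(x_t)\|-2\bar e-\frac{\epsilon}{32}\right).
$$

Suppose $\bar e\le\epsilon/64$. If at least a quarter of the iterates have gradient norm above $\epsilon/2$, the right side is at least $\eta T\epsilon/16=\Delta_r$. Otherwise, since $I$ is independent of the iterates, the witness has gradient norm above $\epsilon/2$ with conditional probability at most $1/4$. The total failure probability is at most $1/2$. ∎

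### A.2 Broadcast

*Proof of Lemma 2.* We use the phase-king protocol [24] with a random king, in the spirit of [25], and check that it tolerates changing sets. One copy runs for each sender, and all copies use the same kings. Let $x_j$ be the message that agent $j$ received from the sender. Repeat the following three rounds $\Lambda$ times.

1. Send $x_j$. Let $y_j$ be a value received more than $(K+f)/2$ times, or a reserved symbol $\bot$ if there is none.
2. Send $y_j$. If a value other than $\bot$ is received more than $f$ times, assign it to $x_j$. If it is received more than $2f$ times, *lock* for this repetition.
3. Common-Sample selects a uniformly random king, who sends its value. Unlocked agents adopt what they receive.

Two sets of more than $(K+f)/2$ senders share an honest one. So all $y_j\ne\bot$ are equal, and step 2 is unambiguous. If some agent locks, more than $f$ honest agents sent its value, and every agent holds that value after step 2. An honest king therefore produces agreement, whether or not anyone locks.

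If all agents agree at the start of a repetition, they all lock on that value, because $K-f>(K+f)/2$ and $K-f>2f$. Thus agreement persists, and the messages of initially honest senders are preserved.

By predictability, each king is Byzantine with conditional probability less than $1/3$. All $\Lambda$ kings are Byzantine with probability at most $3^{-\Lambda}$. ∎

## B Proofs for Section 4

*Proof of Theorem 1.* The choice of $r$ gives

$$
S=O\left(\frac1{r\epsilon}+\Lambda\right)=O\left(\min\{K\Lambda,\ \epsilon^{-1}+\Lambda\}\right). \tag{3}
$$

Each stage takes $O(\Lambda)$ rounds, which proves the round bound. The limits on legs and seats give the budget

$$
O\left(\Lambda r\epsilon^{-2}+\Lambda^2\epsilon^{-2}\right)=O\left(K^{-1}\epsilon^{-3}+\Lambda^2\epsilon^{-2}\right).
$$

For correctness we exclude four events.

*A limit is exceeded.* Over $S$ stages, the numbers of legs and seats assigned to an agent are binomial. By (3), their means are $O(\Lambda)$ and $O(\Lambda^2)$. For large $C_3$, Chernoff's bound shows that some limit is exceeded with probability at most $2Ke^{-\Lambda}$.

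*A broadcast fails.* By Lemma 2, this has probability at most $2S\cdot3^{-\Lambda}$.

*A jury is unreliable.* Call a seat reliable if its holder is honest in that round and its two estimates are accurate to within $\epsilon/4$ and $\Delta_r/4$, respectively. The three points and the Byzantine set are determined before the seats are drawn. Since $\Delta_r\ge\epsilon/(256L)$, Chebyshev's inequality bounds the probability of an inaccurate estimate by $1/12$ for large $C_2$. Given the past, seats are therefore unreliable independently, each with probability at most $5/12$. By Hoeffding's inequality, some jury lacks a reliable majority with probability at most $Se^{-\Lambda/72}$.

*Too few stages are productive.* Call a stage productive if its runner is honest and its leg is successful. By predictability and Lemma 1, this has conditional probability at least $1/3$. Count stages after termination as productive. By Chernoff's bound, fewer than $S/6$ stages are productive with probability at most $e^{-S/24}\le e^{-\Lambda/4}$.

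For large $C_1$, these four probabilities sum to at most $\delta$. Suppose none of the events occurs. Then all agents take the same decisions. An approved witness is $\epsilon$-stationary, and an approved move increases $J$ by at least $\Delta_r/2$. Hence there are at most $2\bar R/\Delta_r$ moves.

Until termination, every productive stage leads to an approved witness or a move. Since $S/6>2\bar R/\Delta_r$, a witness is approved before the stages run out. ∎

*Proof of Corollary 1.* Run TurnPG with accuracy $\epsilon/2$ and $\delta=\epsilon^2/(2C_g^2)$. Every output then satisfies

$$
\mathbb E\|\nabla J(\theta^{(j)}_{\rm out})\|^2\le\epsilon^2/4+\delta C_g^2\le\epsilon^2 .
$$

By (3), all legs and seats together need $O(S(r+\Lambda)\epsilon^{-2})=\tilde O(\epsilon^{-3})$ trajectories. Each is assigned to a given agent with probability $1/K$. ∎

*Proof of Proposition 1.* Take $d=1$, $H=2$, $\gamma=1/2$ and four actions $a\in\{0,\pi/2,\pi,3\pi/2\}$. In the initial state, the reward is $0$ and $\pi_\theta(a)=\frac14+\frac18\cos(\theta-a)$. In all other states the policy is uniform. Assumptions 2–4 hold with absolute constants.

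In environment $\varphi\in\{0,\pi/2\}$, action $a$ leads to a state of reward $1$ with probability $\frac12+16\epsilon\cos(a-\varphi)$, and otherwise to a state of reward $0$. Then

$$
J(\theta)=\tfrac14+2\epsilon\cos(\theta-\varphi),
$$

so no point is $\epsilon$-stationary in both environments.

Suppose the budget is $n$. Represent an agent's environment by a table of $n$ independent outcomes per action, with law $P_\varphi$. By Pinsker's inequality, the two laws have total variation distance $\nu=O(\epsilon\sqrt n)$. Define the law $\bar P=\max\{P_0,P_{\pi/2}\}/(1+\nu)$. For each $\varphi$ there is a law $P'_\varphi$ with $\bar P=(P_\varphi+\nu P'_\varphi)/(1+\nu)$.

Consider the fault-free execution in which all tables are drawn from $\bar P$. For one value of $\varphi$, the output of agent 1 fails to be $\epsilon$-stationary with probability at least $1/2$.

In that environment, mark each agent independently with probability $\nu/(1+\nu)$. If at most $\alpha K$ agents are marked, make them Byzantine and let them send the messages they would send with tables drawn from $P'_\varphi$. This reproduces the output of agent 1 above, unless agent 1 is marked or too many agents are. By Markov's inequality, these exceptions have probability at most $\nu+\nu/\alpha$.

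If $\nu\le\alpha/10$, the failure probability exceeds $1/3$, and by averaging this holds for some fixed Byzantine set. Hence $\nu>\alpha/10$, which gives $n=\Omega(\alpha^2/\epsilon^2)$. ∎

## C Proofs for Section 5

*Proof of Theorem 2.* By Lemma 3, with probability at least $1-\delta/2$, all lists share a point of gradient norm at most $\epsilon/2$. By (2) and Assumption 3, the gradient vote has $\sigma^2=C_g^2V$. By Lemma 4, except with probability $e^{-\Lambda}\le\delta/2$, every agent accepts that point and accepts only $\epsilon$-stationary points. This proves correctness.

Since $r=O(1+1/(K\epsilon))$, each agent's tapes contain

$$
O(\Lambda rV\epsilon^{-2})=O\left(\Lambda V(K^{-1}\epsilon^{-3}+\epsilon^{-2})\right)
$$

trajectories, all drawn in the first round.

We run the vote with the largest admissible fault bound, $f=\lceil K/3\rceil-1$. Each agent stores one witness per route, so we may take $N=Kk(K\Lambda)^k$. Then $\ell=O(\Lambda)$, and the vote takes one round and $O(\Lambda V\epsilon^{-2})$ trajectories per agent. ∎

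*Proof of Theorem 3.* Consider a phase with common anchor $\theta$. By Assumption 4, $\mathbb E\,\omega_x^2\le V=O(r^2)$ for all $x$ within $r/(8L)$ of $\theta$.

*Trials.* Condition on the past at the start of a trial. This fixes the Byzantine sets of its $k$ rounds. Call a route *clean* if its $i$-th agent is honest in the $i$-th round, for all $i$.

Each agent of a random route is uniform among more than $K/2$ remaining agents. Using $1-x\ge e^{-2x}$ on $[0,2/3]$, a route is clean with probability at least

$$
(1-2f/K)^k\ge e^{-4f}.
$$

Some route is therefore clean with probability at least $1-1/e>1/2$.

The first clean route is determined by the routes and the Byzantine sets. It is thus independent of the trajectories and of $I$. Its agents are distinct, so they execute an undisturbed leg on i.i.d. data, and every agent receives the result. By Lemma 1, the trial delivers a successful leg to all agents with probability at least $1/4$. All $\Lambda$ trials of the phase fail with probability at most $(3/4)^\Lambda$.

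*Correctness.* We have $P=O(1/(r\epsilon))$. For large $C_1$, a union bound shows that with probability at least $1-\delta$, every active phase delivers a successful leg, every broadcast succeeds, and every vote satisfies Lemma 4. Assume this event.

The agents then keep a common anchor. The statistic of the endpoint vote has mean $J(x)-J(\theta)$, so each move gains at least $\Delta_r/2$. Since $P>2\bar R/\Delta_r$, some phase accepts no endpoint.

In that phase, the endpoint of the successful leg lies in all lists. It must gain less than $\Delta_r$, since otherwise it would have been accepted. The witness of this leg therefore has gradient norm at most $\epsilon/2$, and it also lies in all lists. In the final vote, every agent accepts this witness and accepts only $\epsilon$-stationary points.

*Sampling time.* Put $a=(f+1)/K$. The definition of $r$ gives $r^3\le8(f+1)$ and $r^3\le8/\epsilon$. In every vote we may take $N=K\Lambda\lceil e^{4f}\rceil$, so $\ell=O(\Lambda)$. There are three costs per agent.

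- The trials of one phase cost $O(\Lambda(1+r^3K^{-1}\epsilon^{-2}))=O(\Lambda(1+a\epsilon^{-2}))$.
- An endpoint vote has $\sigma^2=\bar R^2V=O(r^2)$ and $\lambda=\Omega(r\epsilon)$. It costs $O(\Lambda(1+a\epsilon^{-2}))$.
- The single gradient vote has $\sigma^2=C_g^2V$. It costs $O(\Lambda(1+ar^2\epsilon^{-2}))$, where $r^2\le8/(r\epsilon)$.

All agents sample on the same schedule, so the sampling time is

$$
O\left(\frac{\Lambda(1+a\epsilon^{-2})}{r\epsilon}\right).
$$

Substituting $1/r\le\min\{1,\ (f+1)^{-1/3}+\epsilon^{1/3}\}$ and $a\le\alpha+1/K$ gives the stated bound. Each phase takes $O(K\Lambda)$ rounds, which gives the round bound. ∎

*Proof of Corollary 2.* Use accuracy $\epsilon/2$ and $\delta=\epsilon^2/(2C_g^2)$, and argue as in the proof of Corollary 1. ∎
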